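\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{Two Populations Bring Back the Extra Logarithm\\
in Private Stochastic Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cesari and Colomboni \cite{cc} showed that, for i.i.d.\ losses over $K$ actions, event-level $\varepsilon$-differential privacy adds only $O(\log K/\varepsilon)$ to the gap-dependent regret.
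We show that this guarantee cannot be extended from one loss distribution to two.
Let each loss vector be drawn independently from one of $m$ populations, whose label is disclosed after the round.
All populations have the same best action, with gap at least a known $\Delta$.
For every fixed $m\ge2$, we prove that the minimax regret is of order
\[
 \frac{\log K}{\Delta}
 +\frac{\log K}{\varepsilon}\cdot
 \min\left\{\log K,\ \frac{\log(1/\Delta)}{\log\log(1/\Delta)}\right\}
\]
whenever $\varepsilon\le1$, $\Delta\ge e^{-K}$, and both $K$ and $1/\Delta$ exceed a universal constant.
The lower bound holds even if the best action never suffers any loss and the second population appears in round $t$ with a known probability that decays like $1/t$.
For $\Delta\le(\log K)^{-2}$, the rate is the same under $(\varepsilon,\delta)$-privacy with $\delta\le\varepsilon\Delta$.
\end{abstract}

\section{Introduction}

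In decision-theoretic online learning \cite{fs}, a learner repeatedly picks one of $K$ actions and then sees the losses of all of them.
If the loss vectors are independent and one action beats all others by $\Delta$ in expectation in every round, the optimal regret is $\Theta(\log K/\Delta)$ \cite{mg}.
For this rate, it does not matter whether the rounds are identically distributed.

Under event-level differential privacy, the i.i.d.\ case took several steps to settle.
Hu et al.\ \cite{hu} bounded the additional regret from below by order $\log K/\varepsilon$ and from above by order $\log K\log(1/\Delta)/\varepsilon$.
Hu and Mehta \cite{hm} asked for the true rate, and Wu and Wang \cite{ww} proved an upper bound of order $\log^2K/\varepsilon$.
Cesari and Colomboni \cite{cc} removed the extra logarithm:
\begin{equation}\label{eq:cc}
 \Reg_T=O\left(\frac{\log K}{\Delta}+\frac{\log K}{\varepsilon}\right).
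\end{equation}
Their proof charges the privacy cost to the initial entropy of a softmax distribution.
That potential argument needs independence across time, but not identical distributions.
One may therefore hope that \eqref{eq:cc}, like its non-private counterpart, tolerates changes of distribution that preserve the best action.

We show that it fails with just two distributions.
In our example, the law of the $t$th loss vector is
\[
 (1-\lambda_t)\cD_1+\lambda_t\cD_2,
 \qquad \lambda_t=\min\{1/2,\tau/t\},
\]
and the learner knows $\tau$.
The frequent population $\cD_1$ discloses the best action one digit at a time, so the learner has to keep changing its action.
The rare population $\cD_2$ penalizes every action that does not carry a secret key, and each new action needs a new key.
The rare events are too few to pay for all these keys.

We also give two pure-DP algorithms that together match this lower bound.
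One gives recent data a temporarily larger weight, so that it can skip updates.
The other changes action only $O(\log K)$ times in expectation.

\emph{Thus the extra logarithms in \cite{hu,ww}, which are unnecessary for one distribution, are necessary for two, up to a factor $\log\log(1/\Delta)$ that we determine.}
Going from two distributions to any larger fixed number changes only the constants.

\paragraph{Contributions.}
Theorem~\ref{thm:lower} is the lower bound for two populations.
Theorem~\ref{thm:upper} is the horizon-free upper bound for any fixed number of populations.
Together they give the optimal gap-dependent rate.
In particular, no bound of the form $f(K,\Delta)+o(\log^2K)/\varepsilon$ holds for two populations, whatever the statistical term $f$ may be.

\section{Related Work}

\paragraph{Private stochastic online learning.}
The gap-dependent results in \cite{hu,hm,ww,cc} concern a single loss distribution.
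From these works we borrow geometrically growing blocks and the use of the exponential mechanism \cite{mt} to choose the next action.
From \cite{cc} we borrow the idea of paying for all scales with one entropy potential.
We use it in a pathwise form, close to the be-the-leader argument of \cite{kv}.

\paragraph{Oblivious adversaries.}
For arbitrary sequences with a zero-loss action, Asi et al.\ \cite{asi-real} obtained pure-DP regret $O((\log^2K+\log K\log T)/\varepsilon)$ and a lower bound of order $\log K/\varepsilon$.
Li and Ye \cite{ly} extended the upper bound to small losses.
For general losses, \cite{few} gives regret $\widetilde O(\sqrt T+1/\varepsilon)$, where the notation hides powers of $\log K$ and $\log T$.
These upper bounds grow with the horizon.

Li, Wang and Ye \cite{lwy} proved that private learners make $\Omega(d\log T)$ mistakes on classes of Littlestone dimension $d\ge2$, and Sanyal \cite{sanyal} proved a related bound for larger $\delta$.
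Their streams follow a path in a shattered tree, so the number of distinct examples grows with $d$.
They also place the informative examples at times that the learner does not know.
Our example has two distributions and a known schedule.

\paragraph{Repeated private selection.}
The privacy step in our lower bound is the packing argument of Hardt and Talwar \cite{ht}.
It is known that selecting several items from one dataset costs more than selecting one \cite{su}.
The closest idea to ours is due to Jain et al.\ \cite{jain}, who append records to a dataset in order to extract many different answers from a continual-release mechanism.
Here all the new questions have to be generated by one fixed distribution.

\paragraph{Lazy algorithms.}
Our second algorithm is a variant of the shrinking dartboard of Geulen et al.\ \cite{geulen}.
Private versions appear in \cite{asi,ly}.
As in \cite{ly}, we protect the decision to switch by making the loss in the switching probability stable in a multiplicative sense.

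\paragraph{This work.}
The new results are the two-population lower bound and the matching rate.
The upper bound needs two additional devices: temporary up-weighting of blocks, which saves the factor $\log\log(1/\Delta)$, and a smooth threshold on block losses, which frees the dartboard from the horizon.

\section{Model}

Fix $K\ge2$, $m\ge1$ and $\Delta,\varepsilon\in(0,1]$, all known to the learner.
An \emph{instance} consists of distributions $\cD_1,\dots,\cD_m$ on $[0,1]^K$, called populations.
As in \cite{cc}, the coordinates of a loss vector may be dependent.
Let $\mu_{c,j}$ be the mean loss of action $j$ under $\cD_c$.
We require that some action $j^\star$ satisfy
\[
 \Delta_{c,j}:=\mu_{c,j}-\mu_{c,j^\star}\ge\Delta
 \qquad\text{for all }c\in[m]\text{ and }j\ne j^\star.
\]
We write $\Delta_c$ for the vector $(\Delta_{c,j})_{j\in[K]}$.

A sequence of labels $c_1,c_2,\ldots\in[m]$ is chosen before play begins.
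Given the labels, the loss vectors $X_t\sim\cD_{c_t}$ are independent.
In round $t$ the learner chooses $I_t\in[K]$ and then observes $(c_t,X_t)$.
Its pseudoregret is
\[
 \Reg_T=\sum_{t=1}^T\E[\Delta_{c_t,I_t}].
\]
The case $m=1$ is the i.i.d.\ model.

\begin{definition}[Event-level differential privacy \cite{dnpr}]
A learner $\mathsf A$ is $(\varepsilon,\delta)$-DP if
\[
 \Pb(\mathsf A(x)\in E)\le e^\varepsilon\,\Pb(\mathsf A(x')\in E)+\delta
\]
for every $t$, every $E\subseteq[K]^t$, and all inputs $x,x'$ of length $t$ that have the same labels and differ in one loss vector.
Here $\mathsf A(x)=(I_1,\dots,I_t)$.
When $\delta=0$ we say $\varepsilon$-DP.
\end{definition}

The labels are thus disclosed and need no protection.
This helps the learner, so our lower bound also applies when they are hidden or protected.

Let $R_m(K,\Delta,\varepsilon,\delta)$ be the infimum, over $(\varepsilon,\delta)$-DP learners, of the supremum of $\Reg_T$ over instances, label sequences and horizons.
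Logarithms are natural unless a base is shown.
Put
\[
 \Lambda=\log(16/\Delta),
 \qquad
 S=\min\left\{\log K,\ \frac{\Lambda}{\log\Lambda}\right\},
\]
and note that $\log\Lambda\ge1$.
The symbol $\lesssim$ hides a constant depending only on $m$.
For $v\in\mathbb R^K$, define the potential and the softmax distribution
\[
 \Phi(v)=\log\sum_{j=1}^Ke^{-v_j},
 \qquad
 p(v)_j=e^{-v_j-\Phi(v)}.
\]

\section{Construction, Algorithms and Main Results}

\paragraph{The hard pair of populations.}
Take integers $s\ge4$, $q\ge2^{16}$ and $r\ge1$ with
\begin{equation}\label{eq:params}
 q^{2rs}\le K,
 \qquad
 \Delta\le\frac{1}{r\,s^{2s+1}}.
\end{equation}
The choice $r=1$ suffices for pure privacy.
By a fixed surjection, give each action $j\in[K]$ a name
\[
 \bigl(z^a(j),y^a(j)\bigr)_{a\in[r]}\in\bigl([q]^s\times[q]^s\bigr)^r.
\]
We call $z^a(j)$ an \emph{address} and $y^a(j)$ a \emph{key}.

For each $a\in[r]$, the \emph{secret} specifies an address $\zeta^a\in[q]^s$ and a function $\sigma^a:[q]^s\to[q]^s$ that gives the correct key of every address.
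Let $j^\star$ be the first action named $(\zeta^a,\sigma^a(\zeta^a))_{a\in[r]}$.
For $a\in[r]$ and $\ell,u\in[s]$, define three kinds of loss vectors:
\[
\begin{array}{ll}
 \text{the gap vector:} & X_j=\I\{j\ne j^\star\},\\[2pt]
 \text{the address vector }(a,\ell): & X_j=\I\{z^a_{1:\ell}(j)\ne\zeta^a_{1:\ell}\},\\[2pt]
 \text{the key vector }(a,u): & X_j=\I\{y^a_u(j)\ne\sigma^a_u(z^a(j))\}.
\end{array}
\]
Both populations produce the gap vector with probability $\Delta$.
Population $\cD_1$ produces the address vector $(a,\ell)$ with probability $s^{1-2\ell}/r$.
Population $\cD_2$ produces the key vector $(a,u)$ with probability $1/(2rs)$.
All remaining probability goes to the zero vector.
Action $j^\star$ always has loss zero, and every other action has mean loss at least $\Delta$ in both populations.

The labels are independent, with
\begin{equation}\label{eq:schedule}
 \Pb(c_t=2)=1-\Pb(c_t=1)=\lambda_t=\min\left\{\frac12,\frac\tau t\right\},
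 \qquad
 \tau=\left\lfloor\frac{rs\log q}{32\,\varepsilon\log s}\right\rfloor.
\end{equation}

\paragraph{Blocks.}
Both algorithms cut the rounds of each population $c$ into consecutive blocks $(c,0),(c,1),\dots$, where block $(c,i)$ has size
\[
 n_i=4^i\lceil\log K/\varepsilon\rceil.
\]
Blocks of different populations may be interleaved in time.
For a completed block $b$, let $L_b\in\mathbb R^K$ be the sum of its loss vectors.

\paragraph{The look-ahead learner.}
Set
\[
 h=\lceil\log_{16}\Lambda\rceil,\qquad
 \rho=4^h,\qquad
 \beta=\min\{\varepsilon/4,\Delta\},\qquad
 T_0=2\left\lceil\frac{4\log(K/\Delta)}{\beta\Delta}\right\rceil.
\]
Call an index $i\ge0$, or a block with that index, \emph{short} if $4^i\le1/\varepsilon$ and \emph{long} otherwise.
Let $J$ be the number of indices with $n_i\le T_0$, and let $J'$ be the number of long ones among them.
Set
\[
 N=(m+1)(mJ/h+mJ'+1),
 \qquad
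 \eta=\frac{\varepsilon}{4(N+m\rho)}.
\]

The learner starts with a uniform action.
Until round $T_0$ it changes action only at \emph{updates}, the first of which occurs when a block is first completed.
At an update, let $(c,i_c)$ be the last completed block of population $c$.
If there is none, put $i_c=-1$ and $L_{(c,-1)}=0$.
Let $\kappa_c=\rho$ if this block exists, is short, and was used in fewer than $m$ earlier updates.
Otherwise let $\kappa_c=1$.
The new action is drawn from
\[
 p\Bigl(\eta\sum_{c=1}^m\kappa_cL_{(c,i_c)}\Bigr).
\]
The next update is \emph{triggered} by the first population to complete its target block.
The target of $c$ is $(c,i_c+h)$ if $\kappa_c=\rho$, and $(c,i_c+1)$ if $\kappa_c=1$.

After round $T_0$, labels are ignored.
For $k\ge0$, the action for the rounds in $(2^kT_0,2^{k+1}T_0]$ is drawn once from $p(\beta\sum_tX_t)$, where the sum is over $t\in(2^{k-1}T_0,2^kT_0]$.

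\paragraph{The dartboard learner.}
For this learner, set
\[
 M=\lceil50m\log K\rceil,\qquad
 \eta=\min\Bigl\{\frac{\varepsilon}{8M},\Delta\Bigr\},\qquad
 \alpha=\frac\varepsilon4,\qquad
 \psi_i(x)=\frac1\alpha\log\Bigl(1+\frac{e^{\alpha x}}{(i+2)^2}\Bigr).
\]
The smoothed loss of action $j$ on a completed block $b=(c,i)$ is
\[
 Y_{b,j}=\psi_i\bigl(L_{b,j}-\min_kL_{b,k}\bigr)>0.
\]
A \emph{run} starts with a uniform action.
Whenever a block $b$ is completed, the learner tosses a coin and keeps its current action $j$ with probability $e^{-\eta Y_{b,j}}$.
Otherwise it redraws the action from $p(\eta\sum_{b'}Y_{b'})$, where the sum is over all completed blocks of the run, including $b$.
When the coin calls for the $M$th redraw, the learner instead discards all data and starts a new run, with blocks counted afresh.

\begin{theorem}[Lower bound for two populations]\label{thm:lower}
Suppose that $S\ge128$.
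Suppose also that either $\delta=0$, or $\delta\le\varepsilon\Delta$ and $\Delta\le(\log K)^{-2}$.
There is an integer $\tau\le\log K/\varepsilon$ with the following property.
If the labels are independent with $\Pb(c_t=2)=\min\{1/2,\tau/t\}$, then for every $(\varepsilon,\delta)$-DP learner there is an instance with two populations and a zero-loss action on which
\[
 \Reg_T\ge2^{-17}\,\frac{S\log K}{\varepsilon}
 \qquad\text{for all }T\ge\frac{\log K}{\varepsilon\sqrt\Delta}.
\]
\end{theorem}

\begin{theorem}[Upper bound for $m$ populations]\label{thm:upper}
Both learners are $\varepsilon$-DP.
For every $K,m,\Delta,\varepsilon$, one of them satisfies
\[
 \Reg_T\lesssim\frac{\log K}{\Delta}
 +\frac{\log K}{\varepsilon}
 \min\left\{\frac{\Lambda}{\log\Lambda},\ \log K+\log\Lambda\right\}
\]
for all instances, label sequences and horizons.
\end{theorem}

\begin{corollary}[Matching rate]\label{cor:rate}
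Fix $m\ge2$.
Under the assumptions of Theorem~\ref{thm:lower}, and for $\Delta\ge e^{-K}$,
\[
 R_m(K,\Delta,\varepsilon,\delta)
 =\Theta\left(\frac{\log K}{\Delta}+\frac{S\log K}{\varepsilon}\right),
\]
with constants depending only on $m$.
\end{corollary}

\begin{remark}[Relation to \cite{cc}]
For large $K$ and $\Delta=\exp(-\log^2K)$ we have $S=\log K$.
Letting $\varepsilon\to0$ in Theorem~\ref{thm:lower} shows that any bound $f(K,\Delta)+g(K)/\varepsilon$ for two populations has $g(K)=\Omega(\log^2K)$.
For one population, \eqref{eq:cc} has $g(K)=O(\log K)$.
Unlike the algorithm of \cite{cc}, our learners use $\Delta$, although the dartboard learner does not need it when $\varepsilon\le\Delta$.
The lower bound applies to learners that know $\Delta$.
\end{remark}

\section{Proofs}

\subsection{Auxiliary facts}

Inequalities between vectors are coordinatewise.

\begin{lemma}[Softmax inequalities]\label{lem:softmax}
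Let $u,v,g\in\mathbb R^K$ and $w\ge0$.
\begin{enumerate}
\item[(i)] If $\|u-v\|_\infty\le w$, then $p(v)\le e^{2w}p(u)$.
\item[(ii)] If $v\ge u+g-w\one$, then $\langle p(v),g\rangle\le\Phi(u)-\Phi(v)+w$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), both $|u_j-v_j|$ and $|\Phi(u)-\Phi(v)|$ are at most $w$.
For (ii), $\Phi$ is convex with gradient $-p$, so $\Phi(u)-\Phi(v)\ge\langle p(v),v-u\rangle\ge\langle p(v),g\rangle-w$.
\end{proof}

\begin{lemma}[Changing a random set of rounds]\label{lem:erase}
Let $\mathsf A$ be $(\varepsilon,\delta)$-DP.
Let $x,x'$ be random inputs of length $t$ with the same labels, which agree outside a random set $H\subseteq[t]$.
Let $E\subseteq[K]^t$ be a random set.
Assume that $(x,x',H,E)$ is independent of the coins of $\mathsf A$, and that the events $\{k\in H\}$, $k\in[t]$, are independent.
If $\Pb(\mathsf A(x')\in E\mid H)\le\pi$ almost surely, then
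\[
 \Pb(\mathsf A(x)\in E)\le e^{2\varepsilon\E|H|}\,(\pi+\delta/\varepsilon).
\]
\end{lemma}

\begin{proof}
Condition on $(x,x',H,E)$ and change the rounds of $H$ one at a time.
Since $\sum_{k<|H|}e^{k\varepsilon}\le e^{\varepsilon|H|}/\varepsilon$, the conditional probabilities satisfy
\[
 \Pb(\mathsf A(x)\in E)\le e^{\varepsilon|H|}\bigl(\Pb(\mathsf A(x')\in E)+\delta/\varepsilon\bigr).
\]
Take the expectation given $H$, and then over $H$.
By independence and $\varepsilon\le1$, we have $\E e^{\varepsilon|H|}\le\exp((e^\varepsilon-1)\E|H|)\le e^{2\varepsilon\E|H|}$.
\end{proof}

For a fixed label sequence and a completed block $b=(c,i)$, define
\[
 G_{b,j}=L_{b,j}-L_{b,j^\star},
 \qquad
 W_b=\max_{j\in[K]}\Bigl(|G_{b,j}-n_i\Delta_{c,j}|-\tfrac12n_i\Delta_{c,j}\Bigr).
\]
The term $j=j^\star$ shows that $W_b\ge0$.
By definition,
\begin{equation}\label{eq:sandwich}
 \tfrac12n_i\Delta_c-W_b\one\le G_b\le\tfrac32n_i\Delta_c+W_b\one.
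\end{equation}

\begin{lemma}[Total sampling error]\label{lem:noise}
We have $\E W_{(c,i)}\le2\sqrt{n_i\log K}$ and $\sum_b\E W_b\le22m\log K/\Delta$.
\end{lemma}

\begin{proof}
Let $b=(c,i)$ and $\xi_j=G_{b,j}-n_i\Delta_{c,j}$.
Hoeffding's lemma gives $\E e^{\lambda\xi_j}\le e^{n_i\lambda^2/2}$ for all real $\lambda$.
The usual maximal inequality yields
\[
 \E W_b\le\E\max_j|\xi_j|\le\sqrt{2n_i\log(2K)}\le2\sqrt{n_i\log K}.
\]
These bounds double with $i$.
Hence the blocks of one population with $n_i<16\log K/\Delta^2$ contribute at most $16\log K/\Delta$.

For the other blocks, take $\lambda=\Delta/2$.
Then
\[
 \lambda\E W_b\le\E e^{\lambda W_b}-1
 \le\sum_{j\ne j^\star}e^{-\lambda n_i\Delta/2}\,\E\bigl[e^{\lambda\xi_j}+e^{-\lambda\xi_j}\bigr]
 \le2Ke^{-n_i\Delta^2/8}.
\]
They contribute at most $(4/\Delta)\sum_{k\ge0}K^{1-2\cdot4^k}\le4/\Delta\le6\log K/\Delta$ per population.
\end{proof}

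\subsection{The hard pair of populations}

\begin{proposition}\label{prop:lower}
Assume \eqref{eq:params} and $\delta\le\varepsilon q^{-s}$, and draw the labels as in \eqref{eq:schedule}.
For every $(\varepsilon,\delta)$-DP learner there is a secret for which, at $T=s^{2s}\tau$,
\[
 \Reg_T\ge\frac{rs^2\log q}{512\,\varepsilon}.
\]
\end{proposition}

\begin{proof}
Since $s\ge4$, $q\ge2^{16}$ and $\varepsilon\le1$, the number inside the floor in \eqref{eq:schedule} is at least $1$.
Therefore
\begin{equation}\label{eq:tau}
 \frac{rs\log q}{64\log s}\le\varepsilon\tau\le\frac{rs\log q}{32\log s}.
\end{equation}
Draw the secret uniformly at random.
All digits $\zeta^a_\ell$ and $\sigma^a_u(z)$ are then independent and uniform on $[q]$.
In each round, draw the label and the type of the loss vector (zero, gap, address $(a,\ell)$ or key $(a,u)$) independently of the secret.
We bound the average regret from below.
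By \eqref{eq:params}, the expected number of gap vectors up to round $T$ is
\begin{equation}\label{eq:gaprows}
 \Delta T\le\frac{\tau}{rs}.
\end{equation}

\paragraph{Reduction to one action per stage.}
For $\ell\in[s]$, \emph{stage} $\ell$ consists of the rounds $t$ with $s^{2\ell-1}\tau<t\le s^{2\ell}\tau$.
Call an action $j$ \emph{$(a,u,\ell)$-good} if
\[
 z^a_{1:\ell}(j)=\zeta^a_{1:\ell}
 \qquad\text{and}\qquad
 y^a_u(j)=\sigma^a_u(z^a(j)).
\]
In stage $\ell$ we have $\lambda_t=\tau/t\le s^{1-2\ell}$ and $1-\lambda_t\ge1/2$.
Thus the address vector $(a,\ell)$ occurs with probability at least $\tau/(2rt)$, and the key vector $(a,u)$ with probability $\tau/(2rst)$.
Given the secret, $X_t$ is independent of $I_t$.
The expected regret of round $t$ is therefore at least
\[
 \frac{\tau}{2t}\cdot\frac1{rs}\sum_{a,u}\Pb\bigl(I_t\text{ is not }(a,u,\ell)\text{-good}\bigr).
\]

The sum of $1/t$ over a stage is at least $\log(s/2)\ge\frac12\log s$.
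Independently of everything else, choose a round $U_\ell$ in each stage $\ell$ with probability proportional to $1/t$.
Let $Q_{a,u}$ be the number of stages $\ell$ for which $I_{U_\ell}$ is $(a,u,\ell)$-good.
Then the average regret is at least
\begin{equation}\label{eq:reduction}
 \frac{\tau\log s}{4}\cdot\frac1{rs}\sum_{a,u}\bigl(s-\E Q_{a,u}\bigr).
\end{equation}

We show that $\E Q_{a,u}\le s/2$.
Fix $a,u$ and condition on $U_1,\dots,U_s$.
Write $Z^\ell=z^a(I_{U_\ell})$.
Let $V$ be the number of distinct addresses $Z^\ell$ among the stages with $y^a_u(I_{U_\ell})=\sigma^a_u(Z^\ell)$.
Let $F_\ell$ be the event that $Z^k_{1:\ell}=\zeta^a_{1:\ell}$ for some $k<\ell$.
If a good stage $\ell$ repeats the address of an earlier stage, then $F_\ell$ holds.
The remaining good stages have distinct addresses.
Hence
\begin{equation}\label{eq:split}
 Q_{a,u}\le V+\sum_{\ell=1}^s\I\{F_\ell\}.
\end{equation}

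\paragraph{Old addresses rarely stay good.}
Fix $k<\ell$ and consider the first $s^{2k}\tau$ rounds, during which $Z^k$ is chosen.
Replace by zero all gap vectors and all address vectors $(a,\ell')$ with $\ell'>k$.
Let $H$ be the set of these rounds.
By \eqref{eq:gaprows} and \eqref{eq:tau},
\[
 \E|H|\le\frac{\tau}{rs}+s^{2k}\tau\cdot\frac{2s^{-2k-1}}{r}=\frac{3\tau}{rs},
 \qquad\text{so}\qquad
 e^{2\varepsilon\E|H|}\le q^{3/16}.
\]
The modified input and $H$ are jointly independent of $\zeta^a_{k+1},\dots,\zeta^a_s$.
On that input, the event $Z^k_{1:\ell}=\zeta^a_{1:\ell}$ has probability at most $q^{k-\ell}$ given $H$.
Since $\delta/\varepsilon\le q^{-s}\le q^{k-\ell}$, Lemma~\ref{lem:erase} bounds its true probability by $2q^{3/16+k-\ell}$.
Summing over $k<\ell$ gives
\begin{equation}\label{eq:old}
 \Pb(F_\ell)\le4q^{-13/16}\le\frac18.
\end{equation}

\paragraph{Few addresses receive a correct key digit.}
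Return to the original input and consider all $T$ rounds.
This time, replace by zero all gap vectors and all key vectors $(a,u)$, and let $H$ be the set of these rounds.
Since $\sum_{t\le T}\lambda_t\le\tau(1+2s\log s)$,
\[
 \E|H|\le\frac{\tau}{rs}+\frac{\tau(1+2s\log s)}{2rs}\le\frac{2\tau\log s}{r},
 \qquad\text{so}\qquad
 e^{2\varepsilon\E|H|}\le q^{s/8}.
\]
The modified input and $H$ are jointly independent of the whole function $\sigma^a_u$.
If $V\ge s/4$, then some $\lceil s/4\rceil$ stages have distinct addresses and guess $\sigma^a_u$ correctly at each of them.
There are at most $2^s$ sets of stages.
So on the modified input, this event has probability at most $2^sq^{-s/4}$ given $H$.
By Lemma~\ref{lem:erase},
\begin{equation}\label{eq:new}
 \Pb(V\ge s/4)\le q^{s/8}\bigl(2^sq^{-s/4}+q^{-s}\bigr)
 \le2\bigl(2q^{-1/8}\bigr)^s\le2^{1-s}\le\frac18.
\end{equation}

Since $V\le s$, inequalities \eqref{eq:split}, \eqref{eq:old} and \eqref{eq:new} give $\E Q_{a,u}\le s/4+s/8+s/8=s/2$.
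By \eqref{eq:reduction}, the average regret is at least $s\tau\log s/8$.
The first inequality in \eqref{eq:tau} completes the proof.
\end{proof}

\subsection{The look-ahead learner}

\begin{proposition}\label{prop:look}
The look-ahead learner is $\varepsilon$-DP and satisfies
\[
 \Reg_T\lesssim\frac{\log K}{\Delta}+\frac{\log K}{\varepsilon}\cdot\frac{\Lambda}{\log\Lambda}.
\]
\end{proposition}

\begin{proof}
Fix the labels.
They determine the blocks, the update times and all the weights $\kappa_c$.

\paragraph{Number of updates.}
Among any $m+1$ consecutive updates, some population $c$ triggers two, say updates $k<k'$.
The block of $c$ used at update $k'-1$ was completed no earlier than update $k$.
It was therefore used in at most $k'-1-k<m$ updates before update $k'-1$.
If it is short, it has weight $\rho$, and $i_c$ grows by $h$ between updates $k'-1$ and $k'$.
If it is long, then update $k'$ is triggered by a long block.

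Up to round $T_0$, the first case can occur at most $mJ/h$ times and the second at most $mJ'$ times.
Splitting the updates into disjoint groups of $m+1$ shows that there are at most $N$ of them.

Next, $\log(K/\Delta)\lesssim\Lambda\log K$ and $\varepsilon/\beta=\max\{4,\varepsilon/\Delta\}$ give
\[
 T_0/n_0\lesssim\Lambda(1+\varepsilon/\Delta)/\Delta.
\]
Hence $J\lesssim\Lambda$.
The indices counted by $J'$ satisfy $1<4^i\varepsilon\lesssim\Lambda(1+\varepsilon/\Delta)^2$, so $J'\lesssim\log\Lambda+\varepsilon/\Delta$.
Also $\log\Lambda\lesssim h$ and $\rho\le4\sqrt\Lambda$.
It follows that
\begin{equation}\label{eq:eta}
 \frac{\rho}{\varepsilon}\le\frac1\eta\lesssim\frac{\Lambda}{\varepsilon\log\Lambda}+\frac1\Delta.
\end{equation}

\paragraph{Privacy.}
Given the input, the draws of the learner are independent.
Summed over all updates, one loss vector has coefficient at most $\eta(N+m\rho)=\varepsilon/4$.
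It also enters at most one of the draws for rounds after $T_0$, with coefficient $\beta\le\varepsilon/4$.
By Lemma~\ref{lem:softmax}(i), changing it multiplies the probability of any sequence of draws by at most $e^\varepsilon$.

\paragraph{Regret up to round $T_0$.}
Condition on the losses and fix a population $c$.
Block $(c,0)$ costs at most $n_0$.
Every later round of $c$ uses an action drawn at an update with $i_c\ge0$.
Call $i_c$ the \emph{level} of that update and $\kappa\in\{1,\rho\}^m$ its \emph{type}.
Since shifts do not affect $p$, the update draws from $p(v)$ with
\[
 v=\eta\sum_{d=1}^m\kappa_dG_{(d,i_d)}.
\]
Here we set $G_{(d,-1)}=0$ and $W_{(d,-1)}=0$.
Note that $v_{j^\star}=0$, so $\Phi(v)\ge0$.

Fix a type $\kappa$.
Consider the rounds of $c$ served by updates of this type and of level $i$.
They lie in block $(c,i+1)$ if $\kappa_c=1$, and in blocks $(c,i+1),\dots,(c,i+h)$ if $\kappa_c=\rho$.
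In both cases there are at most $4\kappa_cn_i$ of them.

Let $0\le\ell_1<\ell_2<\cdots$ be the levels that occur with type $\kappa$.
Among the updates of type $\kappa$ and level $\ell_k$, choose one whose vector $v^k$ maximizes $\langle p(v^k),\Delta_c\rangle$.
The chosen updates are in chronological order.
Put $v^0=0$, which corresponds to all indices being $-1$.

By \eqref{eq:sandwich}, for every population $d$ and all $-1\le i'<i$,
\[
 G_{(d,i)}-G_{(d,i')}\ge\tfrac18n_i\Delta_d-\bigl(W_{(d,i)}+W_{(d,i')}\bigr)\one.
\]
Apply this to each population whose index changes between $v^{k-1}$ and $v^k$.
Population $c$ is one of them, and $\Delta_d\ge0$ for the others.
We get
\[
 v^k\ge v^{k-1}+\tfrac18\eta\kappa_cn_{\ell_k}\Delta_c-w_k\one,
\]
where $w_k$ is the sum of the corresponding terms $\eta\kappa_d(W_{(d,i)}+W_{(d,i')})$.
Each block contributes to at most two of the $w_k$, once on entering and once on leaving.
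Only short blocks have weight $\rho$.
Thus
\[
 \sum_kw_k\le2\eta\overline W,
 \qquad
 \overline W:=\sum_bW_b+\rho\sum_{b\text{ short}}W_b.
\]
Apply Lemma~\ref{lem:softmax}(ii) and sum over $k$, using $\Phi(v^0)=\log K$ and $\Phi(v^k)\ge0$.
The rounds of $c$ served by type $\kappa$ cost at most
\[
 \sum_k4\kappa_cn_{\ell_k}\langle p(v^k),\Delta_c\rangle
 \le\frac{32\log K}{\eta}+64\overline W.
\]

Short blocks have $n_i\lesssim\log K/\varepsilon^2$.
Lemma~\ref{lem:noise} therefore gives $\E\overline W\lesssim\log K/\Delta+\rho\log K/\varepsilon$.
Sum over the $m$ populations and the $2^m$ types, and use \eqref{eq:eta}.
This proves the claimed bound for the first $T_0$ rounds.

\paragraph{Regret after round $T_0$.}
Each later action is drawn using $n=2^{k-1}T_0$ rounds and is played $2n$ times.
For $j\ne j^\star$, Hoeffding's lemma and $\beta\le\Delta$ give
\[
 \E e^{-\beta(X_{t,j}-X_{t,j^\star})}\le e^{-\beta\Delta+\beta^2/2}\le e^{-\beta\Delta/2}.
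\]
Since $p(v)_j\le e^{-(v_j-v_{j^\star})}$, the draw is suboptimal with probability at most $Ke^{-n\beta\Delta/2}$.
By the choice of $T_0$, this is at most $\Delta e^{-n\beta\Delta/4}$.
The values of $n$ double, so the total cost is at most
\[
 \sum_n2n\Delta e^{-n\beta\Delta/4}\lesssim\frac1\beta\le\frac4\varepsilon+\frac1\Delta.
 \qedhere
\]
\end{proof}

\subsection{The dartboard learner}

\begin{proposition}\label{prop:dart}
The dartboard learner is $\varepsilon$-DP and satisfies
\[
 \Reg_T\lesssim\frac{\log K}{\Delta}+\frac{\log K}{\varepsilon}(\log K+\log\Lambda).
\]
\end{proposition}

\begin{proof}
The inequality $w/(1+w)\le\min\{1,\log(1+w)\}$ for $w>0$ gives
\begin{equation}\label{eq:psi1}
 0\le\psi_i'\le1,\qquad 0\le(\log\psi_i)'\le\alpha.
\end{equation}
With $\theta_i=2\log(i+2)/\alpha$, the definition of $\psi_i$ also gives
\begin{equation}\label{eq:psi2}
 x-\theta_i\le\psi_i(x)\le x+\frac1{\alpha(i+2)^2}
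 \qquad(x\ge0).
\end{equation}

\paragraph{Privacy.}
Fix the labels and a complete record of the coin outcomes and drawn actions up to some round.
The record determines the runs, the blocks and the played actions.
Its probability is a product with one factor for each coin and each draw.

A changed loss vector lies in a single block $b$ of a single run.
It changes $L_{b,j}-\min_kL_{b,k}$ by at most $2$.
By \eqref{eq:psi1}, it changes each $Y_{b,j}$ by at most $2$ additively and by at most $e^{2\alpha}$ multiplicatively.

Only the coin tossed at the end of $b$ is affected.
Its probability of keeping the action changes by a factor at most $e^{2\eta}\le e^{2\alpha}$.
Its probability of a redraw changes by a factor at most $e^{2\alpha}$, because concavity gives $(1-e^{-\eta y})/(1-e^{-\eta y'})\le\max\{1,y/y'\}$.
Fewer than $M$ draws are affected, each by a factor at most $e^{4\eta}$ by Lemma~\ref{lem:softmax}(i).
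The total factor is at most $e^{2\alpha+4\eta M}\le e^\varepsilon$.

\paragraph{Number of redraws.}
Consider first a run that is never stopped, on any fixed label sequence and up to any fixed horizon.
Condition on the losses.
We claim that the current action always has law $p(v)$, where $v=\eta\sum_bY_b$ is the sum over the blocks completed so far.

This holds at the start.
Suppose that completing $b$ changes the sum from $u$ to $v=u+\eta Y_b$.
The learner holds and keeps action $j$ with probability
\[
 p(u)_je^{-\eta Y_{b,j}}=e^{\Phi(v)-\Phi(u)}p(v)_j.
\]
A redraw also has law $p(v)$, so the claim follows by induction.
Moreover, the probability of a redraw is $1-e^{\Phi(v)-\Phi(u)}\le\Phi(u)-\Phi(v)$.

Since $\Phi(v)\ge-v_{j^\star}$, the total decrease of the potential is at most
\[
 \Gamma:=\log K+\eta\sum_bY_{b,j^\star}.
\]
By \eqref{eq:sandwich}, $L_{b,j^\star}-\min_kL_{b,k}\le W_b$.
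Using \eqref{eq:psi2}, Lemma~\ref{lem:noise} and $\eta\le\min\{\Delta,\alpha\}$, we obtain
\begin{equation}\label{eq:gamma}
 \E[\text{number of redraws}]\le\E\Gamma\le\log K+22m\log K+m\le25m\log K\le M/2.
\end{equation}

\paragraph{Regret of a run that is never stopped.}
The blocks with index $0$ cost at most $mn_0$.
For $b=(c,i)$, inequalities \eqref{eq:psi2} and \eqref{eq:sandwich} give
\[
 Y_{b,j}\ge G_{b,j}-\theta_i\ge\tfrac12n_i\Delta_{c,j}-W_b-\theta_i.
\]
Consequently,
\begin{equation}\label{eq:twoterms}
 \Delta_{c,j}\le\frac{4(Y_{b,j}+W_b)}{n_i}
 +\Delta_{c,j}\,\I\{n_i\Delta_{c,j}<4\theta_i\}.
\end{equation}
We apply this to each of the at most $4n_i$ rounds of block $(c,i+1)$.

For the first term, fix $c$ and condition on the losses.
Among the vectors $v$ in force at the rounds of block $(c,i+1)$, let $v^i$ maximize $\langle p(v),Y_{(c,i)}\rangle$.
Put $v^{-1}=0$.
The sum $v^i$ contains all blocks of $v^{i-1}$ and also $(c,i)$, which $v^{i-1}$ does not contain.
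All smoothed losses are positive, so $v^i\ge v^{i-1}+\eta Y_{(c,i)}$.
By Lemma~\ref{lem:softmax}(ii), the first term contributes at most
\[
 16\sum_i\Bigl(\langle p(v^i),Y_{(c,i)}\rangle+W_{(c,i)}\Bigr)
 \le\frac{16\Gamma}{\eta}+16\sum_iW_{(c,i)}.
\]
Summed over $c$, its expectation is $\lesssim\log K/\Delta+\log^2K/\varepsilon$.

The second term in \eqref{eq:twoterms} is nonzero only if $n_i\Delta<4\theta_i$.
This implies $4^i\Delta\log K<32\log(i+2)$, hence $i\lesssim\Lambda$ and $\theta_i\lesssim\log\Lambda/\varepsilon$.
Since the $n_i$ grow geometrically, a single action $j$ contributes over the whole run at most
\[
 \sum_c\ \sum_{i:\,n_i\Delta_{c,j}<4\theta_i}4n_i\Delta_{c,j}\lesssim\frac{\log\Lambda}{\varepsilon}.
\]
By \eqref{eq:gamma}, the expected number of distinct actions played is $\lesssim\log K$.
So a run that is never stopped satisfies the claimed bound.

\paragraph{Restarts.}
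Given the history at the start of a run, the remaining labels are fixed and the remaining losses are independent.
Until it ends, the run coincides with one that is never stopped.
All gaps are nonnegative, so its conditional expected regret obeys the same bound.
By \eqref{eq:gamma} and Markov's inequality, it ends with conditional probability at most $1/2$.
The expected number of runs is thus at most $2$, which completes the proof.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $s=\lfloor S/32\rfloor$.
Then $s\ge4$, $s\ge S/64$, $s\le(\log K)/32$ and $s\log s\le\Lambda/32$.
Since $\Lambda\ge128$, we also have $\Lambda\le2\log(1/\Delta)$.
Hence
\[
 s^{2s+1}\le e^{3\Lambda/32}\le\Delta^{-1/2}.
\]

If $\delta=0$, take $r=1$ and $q=\lfloor K^{1/(2s)}\rfloor\ge\lfloor e^{16}\rfloor\ge2^{16}$.
Otherwise, take $q=2^{16}$ and $r=\lfloor\log K/(2s\log q)\rfloor\ge1$.
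In the latter case $r\le\log K\le\Delta^{-1/2}$ and $q^s\le e^{\Lambda/2}\le1/\Delta$.

In both cases \eqref{eq:params} holds, $\delta\le\varepsilon q^{-s}$, and $\frac14\log K\le rs\log q\le\frac12\log K$.
In particular, $\tau\le\log K/\varepsilon$.
Proposition~\ref{prop:lower} gives regret at least
\[
 \frac{s\log K}{2048\,\varepsilon}\ge2^{-17}\frac{S\log K}{\varepsilon}
\]
at the horizon $s^{2s}\tau\le\log K/(\varepsilon\sqrt\Delta)$.
Regret is nondecreasing in $T$, so the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use the learner with the smaller bound in Propositions~\ref{prop:look} and~\ref{prop:dart}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
If $\Delta\ge e^{-K}$, then $\log\Lambda\lesssim\log K$, and Theorem~\ref{thm:upper} gives the upper bound.
The supremum over label sequences is at least the average over random labels, so Theorem~\ref{thm:lower} gives the privacy term of the lower bound.
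For the statistical term we use the non-private lower bound of \cite{mg}: for $K\ge4$ and $\Delta<1/4$, every learner has pseudoregret at least a universal constant times $\log K/\Delta$ on some i.i.d.\ instance with gap $\Delta$, once the horizon is large enough.
Both conditions follow from $S\ge128$.
\end{proof}

\section{Why the Extra Logarithm Returns}

The entropy argument of \cite{cc} remains valid for any number of populations.
To see this, draw a fresh action in every round from $p(v^t)$, where
\[
 v^t_j=\eta\sum_{k<t}(X_{k,j}-X_{k,j^\star}),
 \qquad \eta=\min\{\varepsilon/2,\Delta\}.
\]
Hoeffding's lemma gives $\E e^{-\eta(X_{t,j}-X_{t,j^\star})}\le e^{-\eta\Delta_{c_t,j}/2}\le1-\eta\Delta_{c_t,j}/4$.
By Jensen's inequality, $\E\Phi(v^t)$ drops in each round by at least $\eta/4$ times the regret of that round.
The total regret is at most $4\log K/\eta$, which is the rate \eqref{eq:cc}.
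By Lemma~\ref{lem:softmax}(i), each of these actions is $\varepsilon$-DP on its own.
So the factor $S$ is exactly the cost of making the whole sequence of actions private.

With one distribution, that cost is a constant.
Whenever a new action is needed, the latest block is about as informative as the entire past, and each event can be used once.
With two distributions, the frequent population can demand many new actions while the sample from the rare population barely doubles.
The same rare events must then serve all those selections.

Two resources limit the number $s$ of stages in our example.
Each stage takes at least a constant share of the $\log K$ nats of entropy, so $s=O(\log K)$.
Each stage also shrinks the gaps by a power of $s$, which keeps the next digit out of reach, so $s\log s=O(\log(1/\Delta))$.
The dartboard learner shows that the first limit applies to every instance with $\Delta\ge e^{-K}$.
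The look-ahead learner does the same for the second.

\section{Conclusion}

The privacy term $\log K/\varepsilon$ depends on the losses being identically distributed.
A second population with the same best action and a known, vanishing frequency multiplies it by a factor of order $\min\{\log K,\log(1/\Delta)/\log\log(1/\Delta)\}$.
This factor is tight for every fixed number of labelled populations.
We have not determined the optimal dependence on a growing $m$, the rate when $\Delta<e^{-K}$, or the further cost of hidden labels or an unknown gap.

\end{document}
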